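# A Lower Bound for Approximating the $\{0,\frac12\}$-Closure by Regular Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given an integer system $Ax\le b$, let $P_I$ be its integer hull and $P_{1/2}$ its closure under $\{0,\frac12\}$-cuts. Caprara and Fischetti separate these cuts in polynomial time for two kinds of parity matrix $A \bmod 2$, both of which represent regular matroids, and they treat other systems by weakening them. We prove an unconditional limit on this approach. We consider extended formulations that may impose the $\{0,\frac12\}$-closures of any systems with regular parity matrices, each closure being charged only its number of rows. We construct set packing systems with $N$ variables and at most three 1's per row and column that have the following property. For fixed $\varepsilon>0$ and large $N$, every such formulation that is valid for $P_I$ and has size at most $2^{N^c}$ violates some $\{0,\frac12\}$-cut by more than $\frac12-\varepsilon$. Here $c>0$ is a small absolute constant, and $\frac12$ is the largest violation possible in the linear relaxation. The same holds, for infinitely many sizes, for the standard Clique Partitioning, Asymmetric Traveling Salesman, Plant Location, Acyclic Subgraph and Linear Ordering systems. In contrast, if one row is exempt from regularity, every $P_{1/2}$ has an exact formulation of polynomial size. The proof uses an $O(\log^2 M)$ bound on the integrality gap for covering the odd cycles of a regular matroid with $M$ elements.

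## 1 Introduction

Let $A\in Z^{m\times n}$, $b\in Z^m$, $P:=\{x: Ax\le b\}$ and $P_I:=\mathrm{conv}(P\cap Z^n)$. Every $\mu\in\{0,1\}^m$ with $\mu^TA$ even and $\mu^Tb$ odd yields the *$\{0,\frac12\}$-cut*

$$\tfrac12\mu^TAx\le \tfrac12(\mu^Tb-1),\qquad\text{equivalently}\qquad \mu^T(b-Ax)\ge 1. \tag{1}$$

Adding all these cuts to $P$ gives $P_{1/2}$. We measure violation in the first form of (1), so a point of $P$ violates a cut by at most $\frac12$.

Caprara and Fischetti (1996) proved that separation over $P_{1/2}$ is NP-hard. They also gave two polynomial cases, in which the vectors $\mu$ are the odd cycles or the odd cuts of a graph. In both cases the rows of $A\bmod 2$ represent a regular matroid. Separation is in fact polynomial for every regular matroid, by the algorithm of Artmann, Weismantel and Zenklusen (2017) for totally unimodular problems with a parity constraint.

For a general system, Caprara and Fischetti propose to weaken the inequalities until a polynomial case applies. They analyze one choice, the LU-weakening, and point out that others exist. One could also intersect the closures of many weakenings, or first reformulate the problem with new variables. We ask how much of $P_{1/2}$ can be recovered by all these means together.

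A *regular formulation*, defined in Section 2, is an extended formulation made of linear inequalities and *blocks*. The basic block is a $\{0,\frac12\}$-closure with a regular parity matrix, and it contributes only its number of rows to the size. Formulations that use only basic blocks are called *plain*. General ones may also use homogenized and dual blocks.

**Theorem 1** *There are a constant $c>0$ and two infinite families of set packing systems $Dy\le \mathbf 1$, $y\ge 0$, where $D$ is a $\{0,1\}$-matrix with $N$ columns and at most three 1's in each row and column, with the following property. Fix $\varepsilon\in(0,1)$ and let $N$ be large. Suppose that $R\supseteq P_I$, and that no point of $R$ violates a $\{0,\frac12\}$-cut supporting $P_I$ by more than $(1-\varepsilon)/2$. Then:*

*(a) for the first family, every plain formulation of $R$ has size $2^{\Omega(N^{1/6})}$;*

*(b) for the second family, every regular formulation of $R$ has size greater than $2^{N^c}$.*

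Thus each smaller formulation has an objective function for which a single $\{0,\frac12\}$-cut closes the whole integrality gap, while the formulation closes less than a fraction $\varepsilon$ of it. The formulation may have arbitrary real coefficients and need not be efficiently constructible. It must, however, be fixed before the objective function is chosen.

The number three is best possible: with at most two 1's in each row, or at most two in each column, $P_{1/2}$ is itself a block. Regularity cannot be relaxed by even one row.

**Theorem 2** *For every integer system $Ax\le b$, the polyhedron $P_{1/2}$ is described by $Ax\le b$ and one basic block of size polynomial in $m$ and $n$, provided the block is required to be regular only after one of its rows is deleted.*

The hardness results of Caprara and Fischetti, of Letchford, Pokutta and Schulz (2011) and of Brugger and Schulz (2021) rule out efficient methods only under complexity assumptions. The closest unconditional results are those of Rothvoss (2017) and Braun and Pokutta (2015), who show that small linear programs cannot enforce the blossom inequalities, even approximately. Their hard polytope is a single block, so it has linear size in our model. Avis and Tiwary (2015) study extension complexity when a separable class of inequalities in the original variables is free of charge, whereas our blocks may involve any auxiliary variables. For packing problems, $P_{1/2}$ can be approximated within a factor $1+\varepsilon$ of the objective value; see Brandl and Schulz (2023) and, for the Chvátal closure, Eisenbrand, Fiorini, Rohwedder and Wei (2026). This is compatible with Theorem 1, which concerns the fraction of the gap that is closed.

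Several earlier ideas enter the proof. Lemma 3 extends the local description of matching and $T$-join polyhedra due to Ventura and Eisenbrand (2003); see also Walter and Weltge (2018). The matrix used for part (b) is a lifted Tseitin matrix, as in Göös, Jain and Watson (2018). We analyze it by comparing three distributions, as Rothvoss does, with the help of a theorem of Göös, Lovett, Meka, Watson and Zuckerman (2016). The main additional steps are a rounding theorem for regular matroids (Theorem 3) and an approximation of blocks by matrices of small nonnegative rank (Lemma 5).

Section 2 defines the model, and Section 3 carries out these two steps. Theorems 1 and 2 are proved in Section 4. Section 5 transfers the lower bound to the five polytopes studied by Caprara and Fischetti, and Section 6 discusses its scope.

## 2 Notation and basic definitions

We write $s(F):=\sum_{e\in F}s_e$, and $\chi^F$ for the characteristic vector of $F$. In a graph, $\delta(S)$ is the set of edges with exactly one end in $S$. The *nonnegative rank* $\mathrm{rk}_+H$ is the least number of nonnegative rank-one matrices with sum $H$. Standard facts on total unimodularity can be found in Schrijver (1986).

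A *signed family* consists of vectors $a_e$ ($e\in E$) in a vector space over $GF(2)$ and labels $f_e\in\{0,1\}$. A *cycle* is a set $F\subseteq E$ with $\sum_{e\in F}a_e=0$. It is *odd* if $f(F)$ is odd. A vector $s\in \mathbb R^E_+$ is *feasible* if $s(F)\ge1$ for every odd cycle $F$. Each linear functional $\pi$ defines a *signature*

$$J(\pi):=\{e\in E:\pi(a_e)\ne f_e\},$$

and $|F\cap J(\pi)|\equiv f(F) \pmod 2$ for every cycle $F$.

The vectors $a_e$ are *regular* if there is a totally unimodular matrix $U$, with columns $u_e$, such that $F$ is a cycle exactly when $\sum_{e\in F}u_e$ is even. By the Ghouila-Houri criterion, every cycle is then the support of a $\{0,\pm1\}$-vector $\varphi$ with $U\varphi=0$. The vectors are *graphic* if the cycles are the even-degree edge sets of a graph, and *cographic* if they are the cuts of a graph. Both kinds are regular. All three properties survive the deletion and repetition of vectors.

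A *block* on real variables $v$ is given by a regular signed family with $E\neq\emptyset$ and by affine functions $s=s(v)\in \mathbb R^E$ and $t=t(v)\in \mathbb R$. A *primal* block imposes

$$s\ge0,\qquad t\ge 0,\qquad s(F)\ge t\ \text{ for all odd cycles }F. \tag{2}$$

A *dual* block imposes

$$s\ge\sum_F\beta_F\chi^F\ \text{ and }\ t=\sum_F\beta_F\quad\text{for some }\beta\ge 0\text{ indexed by the odd cycles.} \tag{3}$$

A primal block with $t\equiv1$ is *basic*.

A *regular formulation* of a set $R$ is a list of linear inequalities and blocks, on variables $v=(x,x')$, whose solution set projects onto $R$. Its *size* is the number of linear inequalities plus the sum of $|E|$ over all blocks. It is *plain* if all its blocks are basic. Throughout, $M\ge2$ denotes an upper bound on the size.

If the rows of $A\bmod 2$ are regular, then by (1) $P_{1/2}$ is the basic block with $f=b \bmod 2$ and $s=b-Ax$. A variable $t$ allows the homogenization used in disjunctive programming. Dual blocks allow, for instance, the dominant of the odd cuts of a graph.

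The LU-weakening can have exponentially many rows, but the resulting relaxation has a plain formulation of size $O(mn^3)$. Suppose the system contains the bounds $0\le x\le d$. An LU-weakening of row $i$ keeps two odd coefficients, those of $x_h$ and $x_k$ say, and makes each other odd coefficient even by adding a bound. In the graph whose odd cycles give the cuts, replace all these weakenings by one chain from $h$ to $k$. Its first edge carries the slack and right-hand side parity of row $i$. For each other odd coefficient $a_{ij}$ it has two parallel edges, with weights $x_j$ and $d_j-x_j$ and labels $0$ and $d_j\bmod 2$. The second edge is omitted if $d_j=\infty$. Paths through the chain correspond to the weakenings, with the same slack and parity. An odd pair of parallel edges has weight $d_j\ge1$ and imposes nothing new.

## 3 Regular blocks and nonnegative rank

### 3.1 Covering odd cycles

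**Theorem 3** *There is $\alpha=O(\log^2M)$ such that, for every regular signed family with $|E|\le M$ and every feasible $s$, some random signature $J$ satisfies $\Pr[e\in J]\le\alpha s_e$ for all $e\in E$.*

We need two lemmas. The first is the classical path–cut duality for regular matroids.

**Lemma 1** *Let the vectors $a_e$ ($e\in E$), together with $g\neq0$, be regular. Let $s\ge0$ satisfy $s(F)\ge1$ whenever $\sum_{e\in F}a_e=g$. Then there is a random functional $\rho$ with $\rho(g)=1$ and $\Pr[\rho(a_e)=1]\le s_e$ for all $e$.*

**Proof.** The program $\min\{\sum s_e|\varphi_e|:\sum\varphi_eu_e=u_g\}$ is infeasible or has an integer optimal solution. The odd entries of an integer solution form a set with sum $g$, so the value is at least 1. By duality there is a real vector $p$ with $p^Tu_g=1$ and $|p^Tu_e|\le s_e$ for all $e$.

The system $p^Tu_g=1$, $p^Tu_e=z_e^+-z_e^-$, $z^\pm\ge0$ is totally unimodular. Hence its solution with $z_e^++z_e^-=|p^Tu_e|$ is a convex combination of integer solutions. Choose one of these at random accordingly, and reduce its vector $p$ modulo 2. $\square$

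A *decomposition* is a tree with a finite set $X_v$ of nonzero binary vectors, called a *bag*, at each node $v$, such that:

- each bag is graphic, cographic, or of rank at most 5;
- the union of the bags is regular;
- for each tree edge $uv$, the spans of the two sides meet in a space $L$ of dimension at most 2, and $L^*:=L\setminus\{0\}$ lies in $X_u\cap X_v$.

We use the theorem of Seymour (1980) in the following form. A regular set $X$ of nonzero vectors that has rank above 5 and is neither graphic nor cographic has a partition $(X',X'')$ whose spans meet in a space $L$ of dimension at most 2, such that $X'\cup L^*$ and $X''\cup L^*$ are regular and have smaller rank than $X$. Conversely, if the spans of two regular sets meet in such a space $L$ and both sets contain $L^*$, then their union is regular (Brylawski, 1975). The next lemma is a version of the tree form of Dinitz and Kortsarz (2014).

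**Lemma 2** *Every regular set $X$ of nonzero vectors, of rank $r$, is covered by the bags of a decomposition that lies in the span of $X$ and has at most $\max\{1,r-2\}$ nodes.*

**Proof.** We first show that three vectors of a decomposition with sum zero lie in a common bag. For each tree edge, two of them occur on the same side. The third is in the span of that side, so it also occurs there, possibly as a member of $L^*$. Direct the edge towards that side. At a sink $v$, each of the three vectors lies in $X_v$, since a vector occurring on both sides of an edge lies in both end bags.

Now use induction on $r$. If $X$ is not itself an admissible bag, split it by Seymour's theorem and decompose $X'\cup L^*$ and $X''\cup L^*$. Each tree has a bag containing $L^*$, and we join these two bags by an edge. The union is regular. The intersection at an old edge is unchanged, because the spans of the two trees meet only in $L$. The ranks of the parts satisfy $r',r''<r$ and $r'+r''\le r+2$, which gives the bound on the number of nodes. $\square$

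**Proof of Theorem 3.** Zero vectors can be discarded, since such an element lies in a signature only if it is an odd cycle, and then $s_e\ge1$.

First suppose that all vectors lie in one bag of rank at most $M$, with any number of repetitions. We claim that a factor $\gamma=O(\log M)$ suffices.

In the cographic case, the odd cycles are the $T$-cuts of a graph and the signatures are its $T$-joins. By Edmonds and Johnson (1973), $s$ dominates a convex combination of $T$-joins.

For the other two cases, note that a set meeting all odd cycles contains a signature, because the equations $\pi(a_e)=f_e$ outside that set are consistent. In rank at most 5, minimal cycles have at most six elements, so $\{e:s_e\ge1/6\}$ is such a set.

In the graphic case, form the double cover of the graph, in which an edge $e=uv$ joins $(u,i)$ to $(v,i+f_e)$ for $i\in GF(2)$. Then $s$ gives a fractional multicut for the at most $2M$ pairs $(v,0),(v,1)$. Garg, Vazirani and Yannakakis (1996) proved that the multicut relaxation with $k$ pairs has integrality gap $O(\log k)$. Hence, for every cost vector $w\ge0$, some signature has cost at most $\gamma w^Ts$. By the separation theorem, $\gamma s$ dominates a convex combination of signatures. This proves the claim.

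In general, Lemma 2 gives a decomposition with at most $M$ nodes. We recurse at a central node, as Aprile and Fiorini (2022) do for independence polytopes. Put $j_0:=\lfloor\log_2M\rfloor+1$ and $\theta:=1/(6j_0)$, and define

$$\alpha_0:=0,\qquad \alpha_j:=\frac{\alpha_{j-1}}{1-3\theta}+3\Big(\gamma+\frac1\theta\Big).$$

We show that the factor $\alpha_j$ suffices for every signed family whose vectors lie in the bags of a subtree with fewer than $2^j$ nodes. Since $(1-3\theta)^{j_0}\ge\frac12$, we have $\alpha_{j_0}=O(\log^2M)$, and the theorem follows.

Choose a node $0$ whose deletion leaves subtrees $T_1,\dots,T_r$, each with fewer than $2^{j-1}$ nodes. Let $L_i$ be the space at the edge between node $0$ and $T_i$. Partition $E$ into $E_0,\dots,E_r$ so that the vectors of $E_0$ lie in $X_0$ and those of $E_i$ lie in bags of $T_i$. For $g\in L_i^*$ let

$$d_i(g):=\min\Big\{s(F):F\subseteq E_i,\ \sum_{e\in F}a_e=g\Big\},$$

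with value $\infty$ if there is no such $F$. Call $(i,g)$ *short* if $d_i(g)\le\theta$. For each short pair, fix a minimizer $F_{ig}$ and create an element $e_{ig}$ with vector $g$ and label $f(F_{ig})\bmod2$. Consider the following weighted families:

- $E_0$ with weights $s$, together with all elements $e_{ig}$, with weights $d_i(g)$;
- for each $i\ge1$, $E_i$ with weights $s/(1-3\theta)$, together with its at most three elements $e_{ig}$, with weight $0$.

Replacing each $e_{ig}$ by $F_{ig}$, modulo 2, turns an odd cycle of one of these families into an odd cycle of $E$. Hence all these weights are feasible. The claim gives a random functional $\pi_0$ for the first family, and induction gives $\pi_i$ for the others. For a short pair, $\pi_i(g)$ always equals the label of $e_{ig}$. Therefore

$$\Pr[\pi_0(g)\ne\pi_i(g)]\le\gamma\, d_i(g)\qquad\text{for short }(i,g). \tag{4}$$

We now correct $\pi_i$ so that it agrees with $\pi_0$ on $L_i$. Let $\psi$ be the restriction of $\pi_0+\pi_i$ to $L_i$. If $\psi=0$, put $\rho_i:=0$. Otherwise let $d(\psi):=\min\{d_i(g):\psi(g)=1\}$, which is positive with probability one by (4). Apply Lemma 1 to $E_i$, with weights $s/\min\{\theta,d(\psi)\}$ and a target $g$ with $\psi(g)=1$. If $\dim L_i=2$, include the nonzero vector of $\ker\psi$ as an additional element of weight 0. The hypothesis of the lemma holds, because the $E_i$-part of any set with sum $g$ sums to a vector on which $\psi$ is 1. We obtain a random extension $\rho_i$ of $\psi$ with

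$$\Pr[\rho_i(a_e)=1\mid\psi]\le \frac{s_e}{\min\{\theta,d(\psi)\}}\qquad(e\in E_i).$$

There are at most three nonzero values of $\psi$. By (4), a value with $d(\psi)\le\theta$ has probability at most $\gamma d(\psi)$. Thus $\Pr[\rho_i(a_e)=1]\le3(\gamma+1/\theta)s_e$.

The span of $T_i$ meets the span of the rest of the tree only in $L_i$. Hence some functional $\pi$ equals $\pi_0$ on $X_0$ and $\pi_i+\rho_i$ on the bags of each $T_i$. An element of $E_i$ belongs to $J(\pi)$ only if it belongs to $J(\pi_i)$ or $\rho_i(a_e)=1$. This gives the factor $\alpha_j$. $\square$

### 3.2 Approximating a block

**Lemma 3** *Let $J$ be a signature of a regular signed family with $|E|\le M$, and let $h\ge1$ be an integer. Every matrix with entries $s(F)-1$, whose rows are feasible vectors $s$ and whose columns are odd cycles $F$ with $|F\cap J|\le h$, has nonnegative rank at most $(2M+1)^{h+1}$.*

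**Proof.** For each $F$, choose a $\{0,\pm1\}$-vector $\varphi^F$ with support $F$ and $U\varphi^F=0$. Group the columns by the restriction $\zeta$ of $\varphi^F$ to $J$. There are at most $(2M+1)^h$ groups. For one group, consider

$$\min\{s^T(\varphi^++\varphi^-):\ U(\varphi^+-\varphi^-)=0,\ \ (\varphi^+-\varphi^-)_J=\zeta,\ \ \varphi^\pm\ge0\}.$$

This program has an integer optimal solution. The odd entries of $\varphi^+-\varphi^-$ form a cycle that meets $J$ in the support of $\zeta$, and is therefore odd. So the optimal value is at least 1. By duality, on the feasible region,

$$s^T(\varphi^++\varphi^-)-1=c_0+c_+^T\varphi^++c_-^T\varphi^-,$$

where $c_0,c_+,c_-\ge0$ depend only on $s$ and $\zeta$. Substituting the positive and negative parts of $\varphi^F$ factors the group with $2M+1$ terms. $\square$

A *cycle matrix* is a finite matrix of the form

$$B(p,q)=t_p\sum_F\beta_q(F)\,\big(s_p(F)-1\big), \tag{5}$$

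where $F$ ranges over the odd cycles of a regular signed family with $|E|\le M$, each $s_p$ is feasible, and $t_p,\beta_q(F)\ge0$. The next lemma adapts the factorization argument of Yannakakis (1991).

**Lemma 4** *Let $R$ have a regular formulation of size at most $M$. Take finitely many points $x^p\in R$ and affine functions $h_q$ that are nonnegative on $R$. Then the matrix $H(p,q):=h_q(x^p)$ is the sum of a nonnegative matrix $H_0$ with $\mathrm{rk}_+H_0\le3M+1$ and at most $M$ cycle matrices or their transposes. For a plain formulation, no transposes occur and all $t_p$ equal 1.*

**Proof.** Lift each $x^p$ to a solution of the formulation. By Farkas' lemma, $h_q$ is the sum of a nonnegative constant, a nonnegative combination of the slacks of the linear inequalities, and one term for each block. That term is a linear function of $(s,t)$ which is nonnegative on the cone (2) or (3). We evaluate this identity at the lifted points.

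For a primal block, the term is $\sum_F\beta_q(F)(s(F)-t)$ plus a nonnegative combination of $t$ and the $s_e$. On rows with $t>0$, the sum over $F$ has the form (5) with $s_p=s/t$. On rows with $t=0$, it has nonnegative rank at most $|E|$.

For a dual block, the term is $\lambda^Ts-\tau t$, where $\lambda\ge0$ and $\lambda(F)\ge\tau$ for all odd cycles $F$. On columns with $\tau\le0$, it is a nonnegative combination of $t$ and the $s_e$. On the other columns, write $s=\sum_F\beta_F\chi^F+r$ with $r\ge0$, as in (3). The term becomes

$$\lambda^Tr+\tau\sum_F\beta_F\big(\lambda(F)/\tau-1\big),$$

and the second summand is a transposed cycle matrix.

In both cases the block contributes at most $2|E|+1$ to $\mathrm{rk}_+H_0$. $\square$

In the next lemma, means are taken with respect to the uniform distribution.

**Lemma 5** *Let $B$ be a cycle matrix with entries at most 1, let $k\ge2$ be an integer, and let $0<\eta\le\frac12$. There are nonnegative matrices $B'$ and $\Delta$ such that*

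$$B-\Delta\le B'\le(1+1/k)B+\Delta,$$

*the mean of $\Delta$ is at most $2\eta$, the entries of $B'$ are at most $2/\eta$, and $\mathrm{rk}_+B'\le\eta^{-1}2^{O(k\log^3M)}$.*

**Proof.** We may assume $B\ne0$, and rescale $t$ and $\beta$ so that the $t_p$ have mean 1. Let $\nu$ be the distribution on rows that is proportional to $t_p$. Call an odd cycle $F$ *light* if $\nu\{p:s_p(F)\le k+1\}\ge\eta$, and *heavy* otherwise.

Draw $p$ from $\nu$, and then draw a signature $J$ by applying Theorem 3 to $s_p$. Put $h:=\lceil2\alpha(k+1)\rceil$. By Markov's inequality, a light $F$ has $|F\cap J|\le h$ with probability at least $\eta/2$. The probability that this fails in each of $\lceil2M/\eta\rceil$ independent draws is at most $e^{-M}$. There are at most $2^M$ cycles, so some list of $\lceil2M/\eta\rceil$ signatures serves all light cycles. By Lemma 3, the light part of (5) has nonnegative rank at most $\lceil2M/\eta\rceil(2M+1)^{h+1}$.

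Let $\omega_q$ be the sum of $\beta_q(F)$ over the heavy $F$. Column $q$ of $B$ has mean at least $k(1-\eta)\omega_q$, so $\omega_q\le1$. Define

$$B'(p,q):=\begin{cases}B(p,q)+t_p\omega_q&\text{if }t_p\le1/\eta,\\0&\text{otherwise.}\end{cases}$$

These entries are at most $2/\eta$. On the retained rows, we have replaced $s_p(F)-1$ by $s_p(F)$ for each heavy $F$. The heavy part therefore has nonnegative rank at most $M$, and the rank bound follows.

Finally, using brackets for indicators, put

$$\Delta(p,q):=[t_p>1/\eta]+t_p\sum_{F\text{ heavy}}\beta_q(F)\,[s_p(F)\le k+1].$$

Each of the two summands has mean at most $\eta$. The lower bound on $B'$ holds because $B\le1$. The upper bound holds because $1\le(s_p(F)-1)/k$ whenever $s_p(F)>k+1$. $\square$

## 4 Approximating $P_{1/2}$

### 4.1 Reductions

A *parity system* is a consistent system of linear congruences modulo 2 in $\{0,1\}$-variables $w_j$. Its *length* is the total number of occurrences of variables. A set $C$ of variables is an *odd set* if $w(C)\equiv1$ is a sum of congruences of the system.

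**Lemma 6** *For every parity system of length $\ell$ there are a $\{0,1\}$-matrix $D$ and a set $I_0$ of its columns with the following properties. The matrix has $O(\ell)$ rows and columns, three 1's in each row, and at most three in each column. Every solution $w$ extends to a $\{0,1\}$-solution of*

$$Dy=\mathbf 1,\qquad y_j=0\quad(j\in I_0), \tag{6}$$

*and every congruence of the parity system is a sum modulo 2 of equations of (6).*

**Proof.** Call a congruence $y_1+y_2+y_3\equiv1$ on distinct variables a *triple*. We may introduce fresh variables fixed to zero, and these form $I_0$. A triple with one zero variable expresses negation, two negations give a copy, and a triple with two zero variables gives the constant 1. With variables for partial sums, we can therefore rewrite the system as $O(\ell)$ triples. With chains of copies, we can ensure that each variable occurs in at most three of them.

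Replace each triple by the equations

$$y_1+z_2+z_3=1,\qquad y_2+z_1+z_3=1,\qquad y_3+z_1+z_2=1,$$

where $z_1,z_2,z_3$ are fresh. Their sum modulo 2 is the triple. A solution of the triple extends by $z=0$ if $y_1=y_2=y_3=1$, and by $z_i=y_i$ otherwise. Modulo 2, the new system is consistent and implies each original congruence, so each of these is a sum of its equations. $\square$

We say that an integer system $Ax\le b$ *encodes* $D$ if the following hold. Equations of the system count as pairs of inequalities.

(i) The columns $j$ of $D$ are assigned distinct rows of $Ax\le b$, with slack functions $\sigma_j(x)$.

(ii) For each $\{0,1\}$-solution $y$ of $Dy=\mathbf 1$ there is an integer point $x(y)\in P$ with $\sigma_j(x(y))=y_j$ for all $j$.

(iii) For each row $\{i,j,k\}$ of $D$, the equation $\sigma_i+\sigma_j+\sigma_k=1$ is *forced*: it is an integer combination of rows that are tight at all the points $x(y)$, read as equations.

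The set packing system $Dy\le\mathbf 1$, $y\ge0$ encodes $D$, with $\sigma_j=y_j$. We prove Theorem 1 for every system that encodes the matrices constructed below.

**Lemma 7** *Let $D$ come from a parity system by Lemma 6, and let $Ax\le b$ encode $D$. There are an integer point $x^w\in P$ for each solution $w$, and a $\{0,\frac12\}$-cut $\sigma_C(x)\ge1$, in the second form of (1), for each odd set $C$, such that $\sigma_C(x^w)=w(C)$.*

**Proof.** Extend $w$ to a solution $y$ of (6) and put $x^w:=x(y)$. By Lemma 6 and (iii), the function $\sum_{j\in C}\sigma_j-1$ is congruent modulo 2, coefficient by coefficient, to the sum of the slacks of some rows that are tight at every $x^w$. Let $\mu$ indicate the symmetric difference of this set of rows and the set of rows assigned to $C$. Then $\mu^TA$ is even, $\mu^Tb$ is odd, and $\mu^T(b-Ax^w)=w(C)$. $\square$

In both families below, each odd set $C$ that we use has $w(C)=1$ for some solution $w$, so its cut supports $P_I$. The hypothesis of Theorem 1 then gives $\sigma_C\ge\varepsilon$ on $R$. Hence Lemma 4 applies to the matrix

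$$H(w,C)=w(C)-\varepsilon. \tag{7}$$

### 4.2 Plain formulations

We use Theorem 3.1 of Braun and Pokutta (2015). For fixed $\varepsilon'\in(0,1)$ and even $n$, the matrix $|\delta(S)\cap C|-\varepsilon'$, indexed by the node sets $S$ of odd size and the perfect matchings $C$ of $K_n$, has nonnegative rank $2^{\Omega(n)}$.

**Proof of Theorem 1(a).** Take the parity system $\sum_vu_v\equiv1$ and $w_{ij}+u_i+u_j\equiv0$ for all edges $ij$ of $K_n$. It gives $N=O(n^2)$. Its solutions correspond to the node sets $S$ of odd size, and every perfect matching $C$ is an odd set. Thus (7) becomes $H(S,C)=|\delta(S)\cap C|-\varepsilon$. The row $S_0:=\{1\}$ has all its entries equal to $1-\varepsilon$.

Decompose $H$ by Lemma 4, and put $k:=\lceil2/\varepsilon\rceil$. In each cycle matrix, now call $F$ *light* if $s_{S_0}(F)\le k+1$. By Theorem 3 and Carathéodory's theorem, $\alpha s_{S_0}$ dominates a convex combination of at most $M+1$ signatures. Every light cycle meets one of them in at most $\alpha(k+1)$ elements. By Lemma 3, the light terms of all the cycle matrices have total nonnegative rank $2^{O(k\log^3M)}$.

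Row $S_0$ shows that, in each column, the multipliers of all remaining cycles sum to at most $1/k$. Replace $s_S(F)-1$ by $s_S(F)$ in those terms, so that they have total nonnegative rank at most $M$. This adds a constant of at most $1/k$ to each column, and one more nonnegative rank-one matrix raises all these constants to $1/k$. Hence the matrix $|\delta(S)\cap C|-(\varepsilon-1/k)$ has nonnegative rank $2^{O(k\log^3M)}$. It follows that $\log^3M=\Omega(n)=\Omega(\sqrt N)$. $\square$

### 4.3 General regular formulations

The cuts just used are implied by $T$-join inequalities, which one dual block supplies. Part (b) therefore needs a different matrix.

Let $G=(V,E)$ be a cubic graph on $n$ nodes with $|\delta(S)|\ge h_0|S|$ whenever $|S|\le n/2$. Such graphs exist for an absolute constant $h_0>0$ and infinitely many $n$; see Hoory, Linial and Wigderson (2006). Fix $c_v\in\{0,1\}$ with $\sum_vc_v$ odd. For $z\in\{0,1\}^E$, the set

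$$O(z):=\{v\in V:z(\delta(v))\not\equiv c_v \pmod 2\}$$

has odd size. Since $G$ is connected, every node set of odd size arises in this way.

For $p,q\in(\{0,1\}^l)^E$, define $z(p,q)_e:=p_e^Tq_e\bmod2$. A *rectangle* is the product of a set of values of $p$ and a set of values of $q$. A *$d$-conjunction* is the indicator that at most $d$ specified coordinates of $z$ take specified values. We take $l=\Theta(\log n)$ as required by the following result.

**Junta Theorem** (Göös, Lovett, Meka, Watson and Zuckerman, 2016) *Let $l$ be a sufficiently large constant multiple of $\log|E|$. For every $d\ge1$ and every rectangle $Q$, there is a nonnegative combination $g$ of $d$-conjunctions such that, for all $z$ and for uniformly distributed $(p,q)$,*

$$\big|\Pr[(p,q)\in Q\mid z(p,q)=z]-g(z)\big|\le2^{-\Omega(l)}g(z)+2^{-\Omega(dl)}.$$

Our parity system has a variable $u_{e,\xi}$ for each $e\in E$ and $\xi\in\{0,1\}^l$. For each node $v$ and each triple $\boldsymbol\xi=(\xi_e)_{e\in\delta(v)}$, it has a variable $w_{v,\boldsymbol\xi}$ and the congruence

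$$w_{v,\boldsymbol\xi}+\sum_{e\in\delta(v)}u_{e,\xi_e}\equiv c_v. \tag{8}$$

Its length is $O(n2^{3l})=n^{O(1)}$.

For each $q$, let $C_q$ consist of the $n$ variables $w_{v,\boldsymbol\xi}$ with $\xi_e=q_e$ for all $e\in\delta(v)$. Summing their congruences shows that $C_q$ is an odd set. The $u$-variables can be chosen freely, so some solution has $w(C_q)=1$. For each $p$, take the solution with $u_{e,\xi}=p_e^T\xi\bmod2$. On these solutions and odd sets, (7) becomes

$$H(p,q)=|O(z(p,q))|-\varepsilon. \tag{9}$$

For odd $j$, define a distribution on pairs $(p,q)$ as follows. Draw $j$ nodes independently and uniformly, and let $S$ be the set of nodes drawn an odd number of times. Choose $z$ uniformly subject to $O(z)=S$, and then $(p,q)$ uniformly subject to $z(p,q)=z$. Write $\langle\cdot\rangle_j$ for the expectation. Fix an odd $K\ge1+12/\varepsilon$, and put

$$\Lambda(W):=3\langle W\rangle_1+\frac{12}{K(K-1)}\langle W\rangle_K.$$

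**Lemma 8** *If $W$ is a nonnegative matrix with entries at most $a$, then*

$$\langle W\rangle_3\le(1+o(1))\,\Lambda(W)+a\cdot\mathrm{rk}_+W\cdot2^{-\Omega(n\log n)},$$

*where the asymptotic terms depend only on $n$ and $K$.*

**Proof.** Let $d:=\lfloor h_0n/(4K)\rfloor$. We first show that $\langle g\rangle_3\le\Lambda(g)$ for every $d$-conjunction $g$.

Delete from $G$ the edges that $g$ reads, and call a remaining component *small* if it has at most $n/2$ nodes. By expansion, the small components have at most $2d/h_0\le n/(2K)$ nodes in total. So there is exactly one other component.

Let $S$ be a node set of odd size. The values prescribed by $g$ extend to some $z$ with $O(z)=S$ exactly when $S$ meets each small component with a parity determined by $g$. The condition for the large component follows from the others. The sets $\{z:O(z)=S\}$ are cosets of one subspace, so the conditional mean of $g$ is the same for all $S$ that admit an extension. Hence $\langle g\rangle_j$ is a fixed multiple of the probability $\phi_j$ that the $j$ draws give each small component its required parity.

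Suppose that $r$ small components require odd parity, and let $\kappa$ be the product of their sizes divided by $n^r$. With $(j)_r:=j(j-1)\cdots(j-r+1)$, we have

$$(j)_r\,\kappa\,\Big(1-\frac1{2K}\Big)^{j-r}\le\phi_j\le(j)_r\,\kappa\qquad(j\ge r).$$

The upper bound is a union bound. The lower bound counts the outcomes with one draw in each of these $r$ components and all other draws in the large component. If $r\le1$, then $\phi_3\le3\phi_1$. If $r\in\{2,3\}$, then $\phi_3\le6\kappa$ and $\phi_K\ge K(K-1)\kappa/2$. If $r>3$, then $\phi_3=0$. In every case $\langle g\rangle_3\le\Lambda(g)$.

This inequality extends to nonnegative combinations of $d$-conjunctions. Since $dl=\Omega(n\log n)$, the Junta Theorem gives

$$\langle \chi^Q\rangle_3\le(1+o(1))\Lambda(\chi^Q)+2^{-\Omega(n\log n)}$$

for every rectangle $Q$. Each term of a nonnegative factorization of $W$ has entries at most $a$, and is therefore $a$ times a convex combination of indicators of rectangles. Summing over the terms proves the lemma. $\square$

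The three distributions are concentrated on exponentially few of the pairs $(p,q)$, so we must apply Lemma 5 with an exponentially small $\eta$. This costs a factor $2^{O(n)}$ in rank, which the error term of Lemma 8 can absorb.

**Proof of Theorem 1(b).** Suppose that $M\le2^{n^{1/3}}$, and decompose the matrix (9) by Lemma 4. All summands are nonnegative, so their entries are at most $n$. Apply Lemma 5 to each cycle matrix divided by $n$, with $k:=\lceil3/\varepsilon\rceil$ and $\eta:=2^{-5n}$. The conclusions of that lemma are unaffected by transposition. After rescaling, summing and adding $H_0$, we obtain nonnegative matrices $H'$ and $\Delta$ with

$$H-\Delta\le H'\le(1+1/k)H+\Delta.$$

Both the entries and the nonnegative rank of $H'$ are at most $2^{O(kn)}$. The uniform mean of $\Delta$ is at most $2Mn2^{-5n}$.

For uniform $(p,q)$, the coordinates of $z(p,q)$ are independent and take each value with probability at least $1/4$. Hence every $z$ has probability at least $4^{-|E|}=2^{-3n}$. It follows that $\langle\Delta\rangle_j\le2Mn2^{-2n}=o(1)$ for $j=1,3,K$. Lemma 8, applied to $H'$, now yields

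$$\langle H\rangle_3\le(1+o(1))(1+1/k)\Lambda(H)+o(1).$$

On the other hand, (9) gives $\langle H\rangle_1=1-\varepsilon$, $\langle H\rangle_3=3-\varepsilon-o(1)$ and $\langle H\rangle_K\le K$. By the choice of $K$, we have $\Lambda(H)\le3-2\varepsilon$. Since $(1+1/k)(3-2\varepsilon)<3-\varepsilon$, this is a contradiction for large $n$.

Thus $M>2^{n^{1/3}}$. The system (8) does not depend on $\varepsilon$ and gives $N=n^{O(1)}$, so $M>2^{N^c}$ for an absolute constant $c>0$. $\square$

### 4.4 One additional row

We combine the usual transformation of quadratic $\{0,1\}$-functions into cut functions with the MAX-CUT clutter used by Caprara and Fischetti.

**Proof of Theorem 2.** Write the parity conditions on $\mu$ in (1) as $Q\mu\equiv d\pmod 2$, where $(Q,d)$ is a $\{0,1\}$-matrix with $n+1$ rows. For $\{0,1\}$-vectors $z=(\mu,\nu)$, put

$$\Phi(z):=\sum_{i=1}^{n+1}\Big(Q_i\mu-d_i-2\sum_{j=1}^m\nu_{ij}\Big)^2.$$

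This is a nonnegative integer, and it vanishes for some $\nu$ exactly when $Q\mu\equiv d$. Hence a point $x\in P$ lies in $P_{1/2}$ if and only if $\mu^T(b-Ax)+\Phi(z)\ge1$ for all $z$.

Add a coordinate $z_0=0$, and let $\oplus$ denote addition modulo 2. We have

$$z_i=z_i\oplus z_0,\qquad 2z_iz_j=z_i+z_j-(z_i\oplus z_j),\qquad (z_i\oplus z_j)+(z_i\oplus z_j\oplus1)=1.$$

These identities give a multigraph of polynomial size, an edge set $F_0$ and a constant $\kappa\ge0$ such that

$$\mu^T(b-Ax)+\Phi(z)+\kappa=\sum_{e=ij}w_e(x)\,\big(z_i\oplus z_j\oplus\chi^{F_0}_e\big),$$

where each $w_e(x)$ is a nonnegative constant or a slack of $Ax\le b$. The membership condition becomes $w(F_0\triangle\delta(S))\ge1+\kappa$ for all node sets $S$.

Take cographic vectors $a_e$ for this multigraph, with labels 0 and weights $s_e:=w_e(x)/(1+\kappa)$. Add one element with vector $\sum_{e\in F_0}a_e$, label 1 and weight 0. The odd cycles consist of this element together with a set $F_0\triangle\delta(S)$. So (2), with $t\equiv1$, is the required condition. $\square$

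## 5 Applications

We use the systems considered by Caprara and Fischetti, including their variable bounds.

**Corollary 1** *For each of the five systems below, each of the two lower bounds of Theorem 1 holds for infinitely many $N$, where $N$ is now the number of nodes and the absolute constant $c$ may be smaller.*

It suffices to encode a matrix $D$ from Lemma 6 with a number of nodes linear in its number of columns. Throughout, $y$ denotes a $\{0,1\}$-solution of $Dy=\mathbf 1$, and $\sigma_j$ is the slack of a nonnegativity constraint.

### 5.1 The Clique Partitioning Polytope

The system consists of the bounds and the inequalities $x_{uv}+x_{vw}-x_{uw}\le1$.

For each column $j$, take nodes $p_j,q_j$ and give the edge $p_jq_j$ the value $y_j$. For each row $\{i,j,k\}$, take nodes $a,b,c$ and give $ab$, $bc$, $ac$ the values $1-y_i$, $1-y_j$, $y_k$. These values describe a partition of $\{a,b,c\}$ with $x_{ab}+x_{bc}-x_{ac}=1$.

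If the side $uv$ of such a triangle belongs to column $j$, add a path $p_j,q_j,\dots,u,v$ with one or two new nodes between $q_j$ and $u$. Choose their number so that the values along the path can alternate between $y_j$ and $1-y_j$. Let $x(y)$ be the partition into the components formed by the edges of value 1. Each new node lies on exactly one such edge, so all the prescribed values are attained.

Two consecutive edges of a path have sum 1, and the edge joining their outer ends has value 0. A tight triangle inequality and a tight bound therefore force the sum to be 1. With $\sigma_j:=x_{p_jq_j}$, the forced equation $x_{ab}+x_{bc}-x_{ac}=1$ becomes $\sigma_i+\sigma_j+\sigma_k=1$.

### 5.2 The Asymmetric Traveling Salesman Polytope

The system consists of the degree equations, the subtour elimination constraints and the bounds.

Take a node for each row of $D$, and cyclically ordered nodes $h_j$, one for each column. If column $j$ meets the rows $r_1,\dots,r_d$, give it further nodes $p_0,q_0,\dots,p_d,q_d$. The tour $x(y)$ goes from $h_j$ to $h_{j+1}$ through

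$$p_0,q_0,r_1,p_1,q_1,\dots,r_d,p_d,q_d\quad\text{if }y_j=1,\qquad\qquad q_d,p_d,\dots,q_0,p_0\quad\text{if }y_j=0.$$

Each row node is visited once because $Dy=\mathbf 1$.

The bounds of the arcs that are never used are tight, and so are the subtour constraints on the sets $\{p_i,q_i\}$. For $i=1,\dots,d$, the out-degree equation of $q_{i-1}$ then forces $x_{q_{i-1}r_i}=x_{p_{i-1}q_{i-1}}$. The in-degree equation of $q_{i-1}$ and the out-degree equation of $p_i$ force $x_{p_{i-1}q_{i-1}}=x_{p_iq_i}$. With $\sigma_j:=x_{p_0q_0}$, the in-degree equations of the row nodes give (iii).

### 5.3 The Uncapacitated Plant Location Polytope

The system consists of $x_{ij}\le y_j$, $\sum_jx_{ij}=1$ and the bounds.

Take a client for each row of $D$ and a plant for each column. Open the plants with $y_j=1$, and assign each client to the unique open plant in its row. If $D_{ij}=1$, the inequality $x_{ij}\le y_j$ is tight. Otherwise $x_{ij}\ge0$ is tight. The assignment equations then give (iii), with $\sigma_j:=y_j$.

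### 5.4 The Acyclic Subgraph and Linear Ordering Polytopes

The Linear Ordering system consists of $x_{uv}+x_{vu}=1$, $x_{uv}+x_{vw}+x_{wu}\le2$ and the bounds, where $x_{uv}=1$ means that $u$ precedes $v$. We use the following observation. If $u$ precedes $v$ in all our orderings and $w$ is never between them, then $x_{vu}\ge0$ and the displayed triangle inequality are tight, so $x_{uw}=x_{vw}$ is forced.

Take a node $o$ and a node $\tau_j$ for each column. For each row, take nodes $a,b,c$ and assign the arcs $(a,b)$, $(b,c)$, $(c,a)$ to its three columns. Give each of these arcs its own helper node. The ordering $x(y)$ lists:

1. the helpers of the arcs whose column has $y_j=1$;
2. the nodes $\tau_j$ with $y_j=1$;
3. the node $o$;
4. the triples $a,b,c$, each ordered so that only the arc with $y_j=1$ points forward, with the helper of each other arc $(u,v)$ placed immediately after $v$;
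5. the nodes $\tau_j$ with $y_j=0$.

The reverse triangle of each triple is tight, so $x_{ab}+x_{bc}+x_{ca}=1$ is forced. Let the arc $(u,v)$ have column $j$ and helper $w$. Applying the observation to the pairs $(w,u)$, $(w,\tau_j)$ and $(o,v)$ forces

$$x_{uv}=x_{wv}=x_{\tau_jv}=x_{\tau_jo}.$$

This gives (iii), with $\sigma_j:=x_{\tau_jo}$.

The Acyclic Subgraph system consists of the bounds and $x(C)\le|C|-1$ for all directed cycles $C$. The same points and the same argument apply, since all inequalities for cycles of length two are tight at these points.

## 6 Conclusions

No choice of regular weakenings and auxiliary variables, of total size at most $2^{N^c}$, secures a fixed fraction of the strength of every $\{0,\frac12\}$-cut. This holds for set packing systems with three 1's per row and column, and for all five applications of Caprara and Fischetti. One row beyond regularity is enough to express every $\{0,\frac12\}$-closure compactly.

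The lower bound is a worst-case statement about formulations fixed in advance. It does not apply to heuristics that choose a new weakening for each fractional point. We have not optimized the exponent $c$, which is small because the Junta Theorem requires a large constant in the choice of $l$. It also remains open whether the factor in Theorem 3 can be reduced to $O(\log M)$, which would raise the exponent in Theorem 1(a) from $1/6$ to $1/4$.
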